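\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the $q$-Overlap Bounds for Random Exact Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Istrate and Negrea bounded the clause density up to which a random instance of $k$-Exact Cover has two solutions of a given overlap $q\in(0,1)$: from above for every $k\ge 3$, and from below for $k=3$. We give a short, self-contained proof of their theorem.

The main simplification is in the lower bound, where a greedy coloring replaces the differential equations and the sharp threshold theorem. The argument also gives more. For $k=3$ and fixed $0<r<1/6$, in an instance with $n$ variables and $rn$ clauses, with probability $1-O(1/n)$ every multiple of $1/n$ in $[r,1]$ is the overlap of two solutions.
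\end{abstract}

\section{Introduction}

One way to probe the geometry of the solution space of a random constraint satisfaction problem is to ask which {\em overlaps} occur, that is, on what fraction of the variables two solutions can agree. M\'ezard, Mora and Zecchina \cite{mmz} used this question to support the clustering picture that Statistical Physics predicts for random $k$-SAT with large $k$.

Istrate and Negrea \cite{in} took up the question for {\em random $k$-Exact Cover}, whose satisfiability transition for $k=3$ had been studied rigorously by Kalapala and Moore \cite{km} and with the cavity method by Raymond et al.\ \cite{rsz}. The main theorem of \cite{in} has two parts. The upper bound, for $k\geq 3$, is a first moment estimate. The lower bound, for $k=3$, takes much more machinery. It follows a ``lazy server'' algorithm by differential equations \cite{ach}, analyzes the random graph left when the algorithm stops, and raises a constant success probability to $1-o(1)$ with a sharp threshold theorem \cite{i07}. We know of no other proof.

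In this paper we prove both parts from first principles. For the lower bound we color the variables so that each clause sees all three colors. Every color class is then a solution, and two different classes are far apart. At the densities in question at least half of the variables lie in no clause, and these let us tune the overlap exactly. The only probabilistic step is a union bound over paths. For the upper bound we keep the first moment approach of \cite{in}, and shorten it by dropping Stirling's formula and doing the optimization in one concavity step.

The tools are classical. Strong colorings of random hypergraphs are an established subject (see e.g.\ \cite{bs}), and coloring by removal of low-degree vertices goes back at least to \cite{sw}. Our Lemma~\ref{paths} is a form of the known fact that the components of a subcritical random hypergraph are trees or unicyclic \cite{ss,kl}, and we prove it by the path count used for graphs in \cite[Chapter~5]{jlr}. Subcritical structure appears in the last step of \cite{km}, and is used in \cite{i08} and \cite[Section~6]{in} to connect solutions to one another. Istrate and Negrea also remark there that it leads one to expect a whole interval of overlaps. What we add is the observation that a coloring and the unused variables produce such an interval directly, and that it contains the one in their theorem.

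\section{Preliminaries}

Throughout, $k\ge3$, $q\in(0,1)$ and $r>0$ are fixed, and $n\to\infty$. Implied constants may depend on $k$, $q$ and $r$.

\begin{definition}
An instance $\Phi$ of {\em $k$-Exact Cover} is a list of $m$ {\em clauses}, each a $k$-element subset of a set of $n$ boolean variables. A {\em solution} is an assignment under which each clause has exactly one true variable. A {\em random instance of density $r$} has $m=rn$ independent, uniformly chosen clauses.
\end{definition}

We treat $rn$ as an integer, since rounding it affects none of the estimates.

\begin{definition}
The {\em overlap} of assignments $A,B$ is $|\{x:A(x)=B(x)\}|/n$. It is {\em approximately $q$} if it differs from $q$ by at most $\varepsilon(n)/n$. Here $\varepsilon$ is any fixed function with $\sqrt n=o(\varepsilon(n))$ and $\varepsilon(n)=o(n)$.
\end{definition}

\begin{definition}
Let $\Delta$ be the simplex of probability distributions $p=(\alpha,\beta,\gamma,\delta)$ on the bit pairs $00,01,10,11$, and let $\Delta_q$ be its slice $\alpha+\delta=q$. With the convention $0^0=1$, define the continuous functions
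\[
P_k(p)=k(k-1)\alpha^{k-2}\beta\gamma+k\alpha^{k-1}\delta,
\qquad
g_r(p)=\frac{P_k(p)^r}{\alpha^\alpha\beta^\beta\gamma^\gamma\delta^\delta}.
\]
\end{definition}

The number $P_k(p)$ is the probability that, of $k$ independent samples from $p$, exactly one has first bit $1$ and exactly one has second bit $1$. Its two terms correspond to these being different samples or the same one. The event fails when all samples are equal, so $P_k<1$ on $\Delta$.

\begin{definition}
Let $G_{k,q}(r)$ be the solution $x\in(q/2,q)$ of
\begin{equation}\label{G}
\ln\frac{x}{q-x}=rD(x),\qquad\text{where}\quad
D(x)=\frac{k-2}{x}+\frac{q-2x}{(k-1)\left(\frac{1-q}{2}\right)^2+x(q-x)}.
\end{equation}
\end{definition}

There is exactly one solution: the left side increases from $0$ to $\infty$, while $D$ is continuous and decreasing on $[q/2,q]$ with $D(q/2)>0$.\footnote{In \cite{in} the same function is introduced as the inverse of $\ln(x/(q-x))/D(x)$ on an interval $(q/2,\lambda_{q,k})$. The endpoint should be the smaller of $q$ and the positive zero of $D$; the two cases of the formula printed there are interchanged. We do not need $\lambda_{q,k}$.}

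\section{Results}

The following is the main theorem of \cite{in}.

\begin{theorem}[Istrate and Negrea]\label{main}
Let $k\ge3$ and $q\in(0,1)$. Writing $G=G_{k,q}(r)$, put
\[
T(r)=r\ln P_k\Big(G,\tfrac{1-q}2,\tfrac{1-q}2,q-G\Big)-G\ln G-(q-G)\ln(q-G)-(1-q)\ln\tfrac{1-q}2 .
\]
Let $r_{up}(q,k)$ be the least $r_*>0$ such that $T(r)\le0$ for all $r>r_*$, and let
\[
r_{lb}(q)=\begin{cases}
\frac16\left[\frac1{(1-q)^2}-1\right]&\text{if } q<1-\frac1{\sqrt2},\\[3pt]
\frac16&\text{otherwise.}
\end{cases}
\]
\begin{itemize}
\item[(a)] If $r>r_{up}(q,k)$, then with probability $1-o(1)$ a random $k$-Exact Cover instance of density $r$ has no two solutions of overlap approximately $q$.
\item[(b)] If $0<r<r_{lb}(q)$, then with probability $1-o(1)$ a random $3$-Exact Cover instance of density $r$ has two solutions of overlap approximately $q$.
\end{itemize}
\end{theorem}

We deduce part (b) from a sharper statement, which extends it to all $0<r<\min(q,1/6)$.

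\begin{theorem}\label{all}
Fix $0<r<1/6$. With probability $1-O(1/n)$, a random $3$-Exact Cover instance with $m=rn$ clauses has, for every integer $j\in[m,n]$, a pair of solutions that agree on exactly $j$ variables.
\end{theorem}

\section{Proof of the upper bound (Theorem~\ref{main} (a))}

The {\em type} of a pair of assignments $(A,B)$ is the distribution $p\in\Delta$ of $(A(x),B(x))$ for a uniformly chosen variable $x$. The overlap of the pair is then $\alpha+\delta$.

\begin{lemma}\label{moment}
The expected number of pairs of solutions of type $p$ is $O(g_r(p)^n)$, uniformly in $p$.
\end{lemma}

\begin{proof}
If the $n$ values $(A(x),B(x))$ are sampled independently from $p$, each pair of type $p$ appears with probability $(\alpha^\alpha\beta^\beta\gamma^\gamma\delta^\delta)^n$. So there are at most $(\alpha^\alpha\beta^\beta\gamma^\gamma\delta^\delta)^{-n}$ such pairs.

A random clause consists of $k$ independent uniform variables conditioned on being distinct, an event of probability at least $1-k^2/n$. Hence a fixed pair of type $p$ satisfies all clauses with probability at most $\big(P_k(p)/(1-k^2/n)\big)^{rn}=O(P_k(p)^{rn})$.
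\end{proof}

\begin{lemma}\label{max}
For every $r>0$, the maximum of $g_r$ on $\Delta_q$ is $e^{T(r)}$.
\end{lemma}

\begin{proof}
Use the coordinates $(\alpha,\beta)\in(0,q)\times(0,1-q)$ on the interior of $\Delta_q$. Then $\ln g_r$ is the sum of the entropy $-\ln(\alpha^\alpha\beta^\beta\gamma^\gamma\delta^\delta)$ and
\[
r\ln k+r(k-2)\ln\alpha+r\ln\big[(k-1)\beta(1-q-\beta)+\alpha(q-\alpha)\big].
\]
All these terms are concave, the last because the bracket is positive and concave. On the line $\beta=(1-q)/2$ the $\beta$-derivative of $\ln g_r$ vanishes by symmetry, and the $\alpha$-derivative is $rD(\alpha)-\ln\frac{\alpha}{q-\alpha}$. By (\ref{G}), the point $(G_{k,q}(r),(1-q)/2)$ is critical, and therefore a maximum. The value of $\ln g_r$ there is $T(r)$. Continuity of $g_r$ extends the bound to the boundary.
\end{proof}

Since $\max_\Delta P_k<1$ and the entropy is positive and bounded on $\Delta_q$, Lemma~\ref{max} shows that $T(r)$ is positive for small $r$ and negative for large $r$. Thus $r_{up}(q,k)$ is well defined.

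\begin{proof}[Proof of Theorem~\ref{main} (a)]
Choose $r'$ with $r_{up}(q,k)<r'<r$. As $T(r')\le0$, Lemma~\ref{max} gives
\[
g_r=g_{r'}\,P_k^{\,r-r'}\le P_k^{\,r-r'}<1\qquad\text{on }\Delta_q .
\]
By continuity and compactness there is $\eta>0$ such that $g_r(p)\le1-\eta$ for all $p\in\Delta$ with $|\alpha+\delta-q|\le\eta$. For large $n$ this covers every type of overlap approximately $q$. There are at most $(n+1)^3$ types, so by Lemma~\ref{moment} the expected number of pairs of solutions with such an overlap is $O(n^3(1-\eta)^n)=o(1)$. Markov's inequality finishes the proof.
\end{proof}

\section{Proof of the lower bound (Theorem~\ref{main} (b))}

In this section $k=3$. Two distinct variables are {\em neighbors} if some clause contains both. A {\em strong coloring} gives each variable one of the colors $1,2,3$ so that neighbors get different colors. Each clause then has exactly one variable of each color.

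\begin{lemma}\label{tune}
Suppose that $m\le n/6$ and $\Phi$ has a strong coloring. Then for every integer $j\in[m,n]$ some pair of solutions agrees on exactly $j$ variables.
\end{lemma}

\begin{proof}
Let $U$ be the set of variables that occur in a clause, so that $u=|U|\le3m\le n/2$. Let $A_i$ be the assignment on $U$ whose true variables are those of color $i$. It satisfies every clause. The assignments $A_1,A_2$ agree precisely on the variables of $U$ of color $3$. Their number $c$ is at most $m$, as each clause contains only one.

The $n-u\geq n/2$ variables outside $U$ are unconstrained, so we may extend two assignments to agree on as many of them as we like. Extending $(A_1,A_2)$ gives every $j$ in $[c,c+n-u]$, which contains $[m,n/2]$. Extending $(A_1,A_1)$ gives every $j$ in $[u,n]$, which contains $[n/2,n]$.
\end{proof}

It remains to find the coloring. The {\em incidence graph} $I$ of $\Phi$ has a vertex for each variable and for each of the $m$ clauses, and joins each clause to its three variables. Paths have no repeated vertices. A {\em chord} of a path is an edge of $I$ that joins two of its vertices and is not one of its edges.

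\begin{lemma}\label{color}
If no path in $I$ has two chords, then $\Phi$ has a strong coloring.
\end{lemma}

\begin{proof}
It suffices to find in every nonempty set $S$ of variables a member with at most two neighbors in $S$. Indeed, we can then remove it, color the rest of $S$ by induction, and give it a color that its neighbors lack.

Let $J$ be the subgraph of $I$ induced by $S$ and the clauses having at least two variables in $S$. A variable of degree at most one in $J$ has at most two neighbors in $S$, so assume there is none. Then all degrees in $J$ are at least two, and so each end of a longest path in $J$ lies on a chord. As the path has only one chord, this chord joins the two ends, and the vertices of the path induce a cycle. No edge of $J$ leaves the cycle, for it would yield a longer path. So every variable and clause on the cycle has degree two in $J$, and any variable on it has at most two neighbors in $S$.
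\end{proof}

\begin{lemma}\label{paths}
In a random instance of density $r<1/6$, the probability that some path in $I$ has two chords is $O(1/n)$.
\end{lemma}

\begin{proof}
Condition on the presence of any given set of edges in $I$. If $d$ of them meet a clause $C$, then a given further variable lies in $C$ with probability $(3-d)/(n-d)\le3/n$.

Let $N_s$ be the expected number of paths with $s\ge2$ vertices, counted as sequences. Given that a particular path is present, its expected number of extensions by one vertex is at most $m\cdot3/n=3r$ if it ends at a variable, and at most $2$ if it ends at a clause. These two kinds of step alternate, so $N_{s+2}\le6rN_s$. Since $N_2=6m$ and $N_3\le2N_2$, we get $N_s=O\big(n(6r)^{s/2}\big)$, uniformly in $s$.

A path with $s$ vertices has at most $s^4$ possible pairs of chords, and each pair is present with conditional probability at most $(3/n)^2$. As $6r<1$, the probability in question is at most
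\[
\sum_{s\ge2}N_s\,s^4\Big(\frac3n\Big)^2=O\Big(\frac1n\Big)\sum_{s\ge2}s^4(6r)^{s/2}=O\Big(\frac1n\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{all} and~\ref{main} (b)]
Lemmas~\ref{tune}, \ref{color} and \ref{paths} together give Theorem~\ref{all}.

Next, $r_{lb}(q)\le\min(q,1/6)$. This is clear if $q\ge1-1/\sqrt2$, since then $q>1/6$. Otherwise $(1-q)^2>1/2$, which gives both $r_{lb}(q)<1/6$ and
\[
r_{lb}(q)=\frac{q(2-q)}{6(1-q)^2}<\frac{2q}3 .
\]
So for $0<r<r_{lb}(q)$ Theorem~\ref{all} applies with $j=\lceil qn\rceil$. It gives two solutions whose overlap is within $1/n$ of $q$.
\end{proof}

\section{Remarks}

The proof of Theorem~\ref{all} works for every $k\ge3$ and fixed $0<r<1/(k(k-1))$, and gives all integers $j\in[(k-2)m,n]$. One uses $k$ colors. In Lemma~\ref{tune} we then have $u\le km\le n/2$ and $c\le(k-2)m$. In Lemma~\ref{color} we look for a variable with at most $k-1$ neighbors in $S$. In Lemma~\ref{paths} the factors $3/n$, $3r$ and $2$ become $k/n$, $kr$ and $k-1$.

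For $k=3$ the condition $r<q$ is best possible to first order as $q\to0$. Two solutions differ on at most two variables of a clause, so they agree on at least one (cf.\ \cite[Lemma~2]{i08}). Hence they agree on at least $X$ variables, where $X$ counts the clauses disjoint from all the others. A union bound gives $E[X]\ge r(1-9r)n$. Changing one clause changes $X$ by at most $4$, so the bounded differences inequality \cite{mcd} gives $\Pr[X\le E[X]-t]\le e^{-t^2/(8m)}$ for $t>0$. Therefore, if $q<r(1-9r)$, with probability $1-o(1)$ no two solutions have overlap approximately $q$. For small enough $q$ this applies at $r=q+10q^2$, and the conclusion persists when clauses are added. For such $q$ the transition lies between $q$ and $q+10q^2$, whereas $r_{lb}(q)\sim q/3$.

\section{Conclusions}

The theorem of Istrate and Negrea follows from two first moment estimates and a greedy coloring. Like theirs, our lower bound stays below the density at which the formula acquires a giant component. It therefore leaves open the question that motivated \cite{in}: whether, at higher densities, the set of overlaps of random $k$-Exact Cover has a gap.

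\end{document}
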